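# How far weak coupling guarantees convergence of self-consistent field clustering for multiple graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks from several diseases can be clustered jointly by the self-consistent field iteration of Liu and Ng (2022). It couples $M$ graphs with strength $\alpha$ and learns their degrees of association from $K$ leading eigenvectors. Convergence for small $\alpha$ was analyzed there only for a simplified iteration with fixed weights. We study how far such a guarantee extends to the algorithm itself, assuming an eigenvalue gap at zero coupling and a positivity condition on the initial associations. We prove convergence for all sufficiently small $\alpha$ if $M\le3$, if $K=1$, or if certain explicit scores have no ties. Neither numerical bound can be raised. There are four simple graphs and a value of $K$ for which the iteration converges for no $\alpha$ in a prescribed range $(0,\bar\alpha]$. With $K=2$ and sufficiently many graphs, ratios of associations can follow Euler's method for any continuous vector field on a box, to any accuracy and throughout such a range. We also give two graphs on 153 vertices on which the algorithm with $K=2$ and $\alpha=10$ never stops.

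**Keywords** Spectral clustering · Multiple graphs · Nonlinear eigenvalue problem · Self-consistent field iteration · Nonconvergence

## 1 Introduction

Expression data are now available for the same genes in many cancers. Each disease gives a coexpression graph, whose densely connected groups of genes are read as functional modules. A single graph is noisy, so it is natural to cluster several together and to let related diseases influence each other more than unrelated ones.

Liu and Ng (2022) do this by a self-consistent field (SCF) iteration. They place $M$ adjacency matrices on the diagonal of a block matrix and couple each pair by $\alpha$ times a degree of association. They compute $K$ leading eigenvectors, reset each association to the absolute cosine between the two corresponding blocks, and repeat. The limiting associations are reported as findings about the diseases, so it matters whether a limit exists. Their analysis replaces the denominator of the cosine by a fixed weight and then takes $\alpha$ small. It leaves open whether a small $\alpha$ makes the algorithm itself converge.

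This paper answers that question under an eigenvalue gap and a positivity condition on the initialization. Small coupling suffices for up to three graphs, but not for four. It suffices for one eigenvector, but with two eigenvectors and enough graphs the iteration can imitate an arbitrary differential equation on a box. Hence no positive threshold on $\alpha$, however it depends on the graphs, guarantees convergence in general.

Sect. 2 reviews earlier work. Sect. 3 describes the model and states the convergence theorem. Sect. 4 presents the examples, and Sect. 5 concludes. The theorems are proved in the Appendix.

## 2 Related work

Three lines of work are relevant.

### 2.1 Clustering with graph association

Chen et al. (2017) cluster multiple graphs through a block matrix with fixed coupling. Liu et al. (2018) learn the coupling from one eigenvector, and Liu and Ng (2022) use $K$ eigenvectors. For fixed weak coupling, Taylor et al. (2021) show that the leading eigenvector localizes on the layers of largest spectral radius. This localization is our starting point.

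### 2.2 Convergence of SCF iteration

Yang et al. (2009) and Cai et al. (2018) prove global convergence when the dependence of the matrix on the eigenvectors is weak compared with an eigenvalue gap. These results need a Lipschitz bound, which the cosine lacks near a vanishing block. Bai et al. (2022) find the sharp local rate, and Lu et al. (2026) study local acceleration.

Failures are known in other models. Cancès and Le Bris (2000) analyze oscillation between two states, and Cancès et al. (2021) observe chaos numerically. In our main examples the failure persists when the whole nonlinear term is arbitrarily small compared with the gap.

### 2.3 Realization of prescribed dynamics

Arbitrary flows can be approximated by recurrent networks (Funahashi and Nakamura 1993), by systems with fast and slow variables (Vakulenko 2000), and by learning in games (Andrade et al. 2021). We borrow the use of fast hidden variables, and a density argument in the manner of Leshno et al. (1993). The planar field behind our four-graph example starts from a replicator equation of the type studied by Schuster et al. (1981). Our task is to obtain such dynamics from a fixed algorithm whose input is a list of undirected, unweighted graphs.

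## 3 The model

### 3.1 Degree of association

Let $G_1,\dots,G_M$ be graphs on the same $N$ vertices, with adjacency matrices $A_l$, and let $A=\mathrm{diag}(A_1,\dots,A_M)$. For a symmetric $M\times M$ matrix $B$ with zero diagonal, put
$$H=A+\alpha B\otimes I_N .$$
Let $X=[X_1^{\mathrm T},\dots,X_M^{\mathrm T}]^{\mathrm T}$ be an orthonormal basis of the eigenspace of the $K$ largest eigenvalues of $H$. Define
$$\Gamma_{ll'}=\mathrm{Tr}(X_lX_{l'}^{\mathrm T}),\qquad \Psi_\alpha(B)_{ll'}=\frac{\Gamma_{ll'}}{\sqrt{\Gamma_{ll}\Gamma_{l'l'}}}\quad(l\ne l'),$$
and give $\Psi_\alpha(B)$ zero diagonal. Algorithm 1 of Liu and Ng is
$$B^{t+1}=|\Psi_\alpha(B^t)|,\tag{1}$$
with entrywise absolute values. The initial matrix $B^0$ comes from the same cosine formula, with $X_l$ consisting of the $K$ leading eigenvectors of $A_l$ in order. The algorithm stops when two successive matrices $H$ differ by less than $10^{-5}$. Except in Sect. 4.3, we study the infinite sequence (1).

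### 3.2 Block adjacency matrix at weak coupling

Our first assumption is

**(A1)** $\lambda_K(A)>\lambda_{K+1}(A)$.

Call the $K$ largest eigenvalues of $A$ *selected*. A graph is a *leader* if it supplies a selected eigenvalue, and a *follower* otherwise. The indices $i,i'$ denote leaders and $j,k$ denote followers. Our second assumption is

**(A2)** $B^0_{ij}>0$ for every leader $i$ and follower $j$.

An instance satisfying both is *admissible*.

Let $\mathcal E_i$ be an orthonormal list of the $n_i$ selected eigenpairs $(\lambda,\psi)$ of $A_i$. Put
$$m_{ij}=\sum_{\mathcal E_i}\psi^{\mathrm T}(\lambda I-A_j)^{-1}\psi,\qquad S^i_{jk}=\sum_{\mathcal E_i}\psi^{\mathrm T}(\lambda I-A_j)^{-1}(\lambda I-A_k)^{-1}\psi .$$
The resolvents are positive definite, so $m_{ij}>0$ and $S^i_{jj}>0$. The *score* of leader $i$ for follower $j$ is $c_{ij}=m_{ij}/\sqrt{n_i}$.

### 3.3 Convergence of the iteration

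**Theorem 1** *Suppose that an admissible instance satisfies one of the following conditions.*

*(a) Each follower $j$ has a unique leader $i(j)$ of highest score. This always holds when $K=1$.*

*(b) $M\le3$.*

*Then there is $\alpha_0>0$, depending on the instance, such that (1) is well defined and converges whenever $0<\alpha<\alpha_0$.*

*In case (a) the convergence is linear and the limit is $B^*+O(\alpha)$, where*
$$B^*_{ij}=\frac{c_{ij}}{\sqrt{S^i_{jj}}}\ \text{ if } i=i(j),\qquad B^*_{jk}=\frac{|S^i_{jk}|}{\sqrt{S^i_{jj}S^i_{kk}}}\ \text{ if } j\neq k,\ i=i(j)=i(k),$$
*and all other associations in $B^*$ are zero.*

Thus, without ties, weak coupling divides the graphs into groups with one leader each.

## 4 Examples

In Theorems 2 and 3, the iteration is well defined and the conclusions hold for every choice of eigenvectors in the initialization.

### 4.1 Four graphs

**Theorem 2** *There is an integer $K$ with the following property. For every $\bar\alpha>0$ there is an admissible instance of four simple graphs for which (1) converges for no $\alpha\in(0,\bar\alpha]$.*

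The instance has two leaders and two followers, with tied scores. We cancel the interaction of order $\alpha$ between the followers. Eigenvalues just below the selected ones then create an interaction of order $\alpha^2$ that keeps the associations moving forever.

### 4.2 Two eigenvectors

Call $x\mapsto x'$ an *$\eta$-step of size $\sigma$* for a vector field $f$ if
$$0<\sigma\le\eta,\qquad \|x'-x-\sigma f(x)\|\le\eta\sigma .$$
This is a step of Euler's method with a small error in the velocity.

**Theorem 3** *Let $\mathcal D\subset(0,1)^d$ be a compact box with an interior point $x^*$. Let $f:\mathcal D\to\mathbb R^d$ be continuous, and let $\eta,\bar\alpha>0$. There are $\tau>0$ and an admissible instance of simple graphs with $K=2$ such that the following holds for every $\alpha\in(0,\bar\alpha]$. The ratios*
$$x^t_k=B^t_{2,k+2}/B^t_{1,k+2},\qquad k=1,\dots,d,$$
*satisfy $\|x^1-x^*\|\le\eta$. Whenever $x^1,\dots,x^t\in\mathcal D$, the move $x^t\mapsto x^{t+1}$ is an $\eta$-step of size $\tau\alpha$ for $f$.*

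**Corollary** *For every $\bar\alpha>0$ there is an admissible instance with $K=2$ for which (1) converges for no $\alpha\in(0,\bar\alpha]$.*

*Proof* Take $\mathcal D=[\frac14,\frac34]^2$, put $o=10(x-(\frac12,\frac12))$, and let $f=(1-\|o\|^2)o+(-o_2,o_1)$. This field has no zero on the annulus $\frac12\le\|o\|\le2$ and points strictly inward on its boundary. Start at $\|o\|=1$ and apply Lemma 2 of the Appendix. □

### 4.3 Two graphs with $\alpha=10$

The steps in Theorems 2 and 3 are small, so the stopping test may fire although there is no limit. In the next example it never fires. The example uses $K=2$ and $\alpha=10$, the coupling in the second experiment of Liu and Ng. It also shows that Theorem 1 needs a restriction on $\alpha$.

| Part | Vertices | $G_1$ | $G_2$ |
|---|---|---|---|
| 1 | 52 | clique | no edges |
| 2 | 51 | clique | cycle |
| 3 | 50 | two cliques of size 25 | clique |

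The two leading eigenvectors of $A_1$ are the normalized indicators of parts 1 and 2. Those of $A_2$ are the normalized indicators of parts 3 and 2. Hence $b=B_{12}$ starts at $1/2$.

Put $s=10b$. On vectors constant on each part, $H$ splits into three $2\times2$ matrices, with larger eigenvalues
$$\mu_1=25.5+\sqrt{25.5^2+s^2},\quad \mu_2=26+\sqrt{24^2+s^2},\quad \mu_3=36.5+\sqrt{12.5^2+s^2}.$$
Their eigenvectors are $(\cos\omega_l,\sin\omega_l)$, where $0<\omega_l<\pi/2$ and $s\cot2\omega_l=25.5,\ 24,\ -12.5$ respectively. All other eigenvalues of $H$ are at most 34.

If $0<b\le1/2$, then $\mu_3<50\le\min(\mu_1,\mu_2)$. The next value $b'$ is the cosine between $(\cos\omega_1,\cos\omega_2)$ and $(\sin\omega_1,\sin\omega_2)$. Therefore
$$b'\ge\frac{\tan\omega_1}{\tan\omega_2}\ge\frac{24}{25.5}>0.94 .$$
If $0.94\le b\le1$, then $\mu_2\le52<\min(\mu_1,\mu_3)$. Here $\cos2\omega_1\in[0.93,0.94]$ and $\cos2\omega_3\in[-0.80,-0.78]$, so
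$$0<b'=\frac{\sin2\omega_1+\sin2\omega_3}{\sqrt{4-(\cos2\omega_1+\cos2\omega_3)^2}}\le\frac{0.99}{\sqrt{4-0.16^2}}<\frac12 .$$
The association alternates between the two ranges forever, and successive matrices $H$ differ by at least $4.4$.

### 4.4 Comparison with the fixed-weight analysis

Liu and Ng replace $1/(\|X_l\|_F\|X_{l'}\|_F)$ by a constant $W_{ll'}$ and smooth the spectral projector with a Fermi–Dirac parameter $\beta$. For that iteration they give the condition
$$\alpha\le\frac{4}{M^3N^4(M-1)(M\sqrt M+1)\beta\|W\|_1}.$$
Our examples do not contradict this statement. They show that no positive right-hand side makes it valid for (1) in general. The reason is that a follower's block has norm of order $\alpha$. The true weights are then at least of order $1/\alpha$, so decreasing $\alpha$ does not make $\alpha\|W\|_1$ small.

## 5 Concluding remarks

For admissible instances, sufficiently weak coupling guarantees convergence when $M\le3$ or $K=1$, and neither bound can be raised. Failure at all small couplings requires tied scores, and ties allow approximation of arbitrary flows.

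The examples in Theorems 2 and 3 are large and artificial, and we make no claim about particular gene expression data. The first uses a large $K$ and the second a large $M$. It remains open to find the least $M$ that permits failure when $K=2$.

## Appendix: Convergence analysis

Constants in $O(\cdot)$ may depend on the graphs, but not on $\alpha$ or $t$.

### A.1 Expansion at weak coupling

**Lemma 1** *Assume (A1). Then $\Gamma$ is analytic in $T=\alpha B$ near $0$, where entries of either sign are allowed. Negating row and column $l$ of $T$ does the same to $\Gamma$. Let $\ell$ be the largest absolute leader–leader entry of $B$, or $0$ if there is only one leader. For bounded $B$,*
$$\begin{aligned}
\Gamma_{ii}&=n_i-\alpha^2\sum_jS^i_{jj}B_{ij}^2+O(\alpha^2\ell+\alpha^3),\\
\Gamma_{ii'}&=O(\alpha\ell+\alpha^2)\qquad(i\ne i'),\\
\Gamma_{ij}&=\alpha m_{ij}B_{ij}+\alpha^2\sum_{k\ne j}S^i_{jk}B_{ik}B_{jk}+O(\alpha^2\ell+\alpha^3),\\
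\Gamma_{jk}&=\alpha^2\sum_iS^i_{jk}B_{ij}B_{ik}+O(\alpha^3)\qquad(\text{including }j=k).
\end{aligned}$$

*Proof* Let $U$ have the columns $e_i\otimes\psi$, for $(\lambda,\psi)\in\mathcal E_i$. The projector $\Pi$ onto the leading $K$-dimensional eigenspace of $H$ is analytic near $T=0$, because these eigenvalues are separated from the rest (Kato 1995, Chap. II). So are the orthonormal basis $X=\Pi U(U^{\mathrm T}\Pi U)^{-1/2}$ and the matrix $\Gamma$. Conjugating $H$ by the matrix that negates block $l$ gives the sign rule. In particular, the only linear monomial that can occur in $\Gamma_{ll'}$ is $T_{ll'}$.

Consider the column of $X$ that starts at $e_i\otimes\psi$. Its linear term is obtained by projecting $(T\otimes I)(e_i\otimes\psi)$ off the range of $U$ and applying $(\lambda I-A)^{-1}$. Block $j$ of this term is $T_{ij}R_j\psi$, where $R_j=(\lambda I-A_j)^{-1}$. This gives the last formula.

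Now suppose $\ell=0$. The linear term then has no leader blocks, and $X^{\mathrm T}HX$ has no linear term. The equation $HX=X(X^{\mathrm T}HX)$ shows that block $j$ of the column is
$$T_{ij}R_j\psi+\sum_{k\ne j}T_{jk}T_{ik}R_jR_k\psi+O(\alpha^3).$$
Block $i$ is $\psi+O(\alpha^2)$, the other leader blocks are $O(\alpha^2)$, and the column has length one. Summing inner products over columns gives the first three formulas for $\ell=0$. Each remaining monomial contains a leader–leader entry and, except in $\Gamma_{ii'}$, has degree at least two. □

Put $\rho_j=(\sum_iS^i_{jj}B_{ij}^2)^{1/2}$. The functions $\Gamma_{ij}/\alpha$ and $\Gamma_{jk}/\alpha^2$ are analytic in $(\alpha,B)$. Hence $\Psi_\alpha$ extends analytically to $\alpha=0$ near any compact set on which all $\rho_j>0$, with
$$\Psi_0(B)_{ii'}=0,\qquad \Psi_0(B)_{ij}=\frac{c_{ij}B_{ij}}{\rho_j},\qquad \Psi_0(B)_{jk}=\frac{\sum_iS^i_{jk}B_{ij}B_{ik}}{\rho_j\rho_k}.\tag{2}$$
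We have $\rho_j(\Psi_0(B))\ge\min_ic_{ij}$. By (A2) and induction, for small $\alpha$ all iterates are defined and lie in one such compact set.

Suppose next that the leaders are $G_1,G_2$ and that $c_{1j}=c_{2j}=c_j$ for every $j$. Put $p_j=\sqrt{S^1_{jj}}$ and $q_j=\sqrt{S^2_{jj}}$, and define $\phi_j\in[0,\pi/2]$ by
$$(p_jB_{1j},\,q_jB_{2j})=\rho_j(u_j,v_j),\qquad u_j=\cos\phi_j,\quad v_j=\sin\phi_j .$$
Write $\tilde P_{jk}=S^1_{jk}/(p_jp_k)$ and $\tilde Q_{jk}=S^2_{jk}/(q_jq_k)$. By (2), $\phi^{t+1}=\phi^t+O(\alpha)$, and for $t\ge1$,
$$\rho_j=c_j+O(\alpha),\quad B_{12}=O(\alpha),\quad B_{jk}=|\tilde P_{jk}u_ju_k+\tilde Q_{jk}v_jv_k|+O(\alpha).\tag{3}$$
For $t\ge2$, Lemma 1 gives $B_{12}=O(\alpha^2)$. If $B^t$ converges, so does $\phi^t$.

### A.2 Proof of Theorem 1

**(a)** By (2), the map $|\Psi_0|$ acts on $(B_{ij})_i$ as the power method for $\mathrm{diag}(c_{ij})_i$. By (A2), its orbit from $B^0$ converges to $B^*$.

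At $B^*$, the derivative of the leader–follower entries of $\Psi_0$ is diagonal. Its entries are $c_{ij}/c_{i(j)j}<1$ for $i\ne i(j)$, and $0$ for $i=i(j)$. The other entries of $\Psi_0$ depend only on the leader–follower entries. Thus $\|D\Psi_0(B^*)\|<1$ in a weighted maximum norm that gives those other entries a small weight. Taking absolute values does not increase distances in this norm.

For small $\alpha$, therefore, $|\Psi_\alpha|$ is a uniform contraction of a fixed closed ball about $B^*$ into itself. Its fixed point is $B^*+O(\alpha)$. The orbit for $\alpha=0$ enters the interior of the ball after finitely many steps. By continuity, so does the orbit for small $\alpha$.

**(b)** The only case not covered by (a) has leaders $1,2$, follower $3$, and $c_{13}=c_{23}=c$. By the sign rule, each monomial of $\Gamma_{i3}$ or $\Gamma_{12}$ contains $T_{12}$ or $T_{i3}$. Hence, for $i=1,2$,
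$$\Gamma_{i3}=\alpha m_{i3}B_{i3}+O(\alpha^2)(B_{12}+B_{i3}),\qquad \Gamma_{12}=O(\alpha)(B_{12}+B_{i3}).$$
Suppose that $B_{12}\le B_{i3}$ and $B_{i3}>0$ for both $i$. Then $\Gamma_{i3}>0$. The new $B_{i3}$ is at least a fixed positive multiple of the old one, and the new $B_{12}$ is $O(\alpha)B_{i3}$. So the supposition persists for small $\alpha$. It holds at $t=1$ by (A2). The absolute value thus never changes the entries $(1,3)$ and $(2,3)$.

Put $w=(\rho_3-c,B_{12})$. For $t\ge1$, the iterates satisfy
$$\phi^{t+1}=\phi^t+\alpha f_1(\phi^t,w^t),\qquad w^{t+1}=\alpha f_2(\phi^t,w^t),$$
where $f_1,f_2$ are Lipschitz uniformly in small $\alpha$. Write $d_t=\phi^{t+1}-\phi^t$ and $e_t=\|w^{t+1}-w^t\|$. For small $\alpha$,
$$|d_{t+1}-d_t|\le\tfrac14(|d_t|+e_t),\qquad e_{t+1}\le\tfrac14(|d_t|+e_t).$$
If $e_t\le|d_t|$ at some time, this inequality and the sign of $d_t$ persist. The bounded sequence $\phi^t$ is then eventually monotone, so $\sum(|d_t|+e_t)<\infty$. Otherwise $|d_t|<e_t$ always, so $e_{t+1}\le e_t/2$ and the same sum is finite. In both cases $B^t$ converges. □

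### A.3 Tools for the constructions

**Lemma 2** *Let $f$ be continuous on a compact set $\Omega$. Let $\chi$ be smooth, with $\chi\le0$ on $\Omega$ and $\nabla\chi\cdot f<0$ on $\Omega\cap\{\chi=0\}$. For small $\eta$, every $\eta$-step from $\Omega$ ends in $\{\chi<0\}$. If $f$ has no zero in $\Omega$ and $\eta$ is small, no sequence of $\eta$-steps of a fixed size in $\Omega$ converges.*

*Proof* By compactness, there is $\kappa>0$ with $\nabla\chi\cdot f\le-\kappa$ on $\Omega\cap\{\chi\ge-\kappa\}$. There the step decreases $\chi$, by Taylor's formula. Elsewhere it changes $\chi$ by less than $\kappa$. Finally, a step of size $\sigma$ has length at least $\sigma(\min_\Omega\|f\|-\eta)$. □

**Lemma 3** *Assume (A1), and suppose that the $K$ largest eigenvalues of each $A_l$ are positive. Replace $A_l$ by $A_l\otimes J_L$, where $J_L$ is the all-ones matrix. If $L$ is large, then for every $\alpha\in(0,\bar\alpha]$ the new instance has the same iterates as the old instance with coupling $\alpha/L$.*

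*Proof* On vectors constant on the $L$ copies of each vertex, the new matrix is $L(A+(\alpha/L)B\otimes I)$. On their orthogonal complement its norm is at most $\bar\alpha M$, so that subspace supplies no leading eigenvector for large $L$. The possible initializations are unchanged. □

The new graphs are again simple. It therefore suffices to prove Theorems 2 and 3 for all sufficiently small $\alpha$, with instances satisfying the hypotheses of Lemma 3.

Both constructions use a large integer $D$. We say that follower $j$ has *weight* $\zeta\ge1$ on a vertex set if $G_j$ is $(D-D/\zeta)$-regular there and has no edge leaving the set. Then $(DI-A_j)^{-1}$ multiplies the indicator of that set by $\zeta/D$. Weights will be rational and the required degrees will be even integers, so circulant graphs can be used.

### A.4 Proof of Theorem 2

**Step 1: Cells.** The instance is a disjoint union of *cells*, each carrying four graphs. A graph that is not mentioned has no edges in the cell. The selected eigenvalues will be those that are at least $D$. We choose $D$ last, large and suitably divisible.

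- $\mathsf P_i(\zeta_3,\zeta_4)$: $G_i$ is a clique on $D+1$ vertices, and follower $j$ has weight $\zeta_j$ there.
- $\mathsf C(\zeta_3,\zeta_4)$: this is $\mathsf P_1(\zeta_3,\zeta_4)$ with $G_2$ the complement of a Hamilton cycle.
- $\mathsf R_i(\zeta^+,\zeta^-)$: $G_i$ consists of two cliques of size $D$ joined by a perfect matching. Follower $j$ has weights $\zeta_j^+$ and $\zeta_j^-$ on them.
- $\mathsf N_i$: six classes of size $D$ sit at the vertices of a prism with triangles $123$ and $456$, and $G_i$ joins adjacent classes completely. In $G_3$, each vertex of classes $2,3,4$ has $0.3D$ neighbors in each of these three classes. The graph $G_4$ is defined likewise on classes $3,4,5$.
- The *starter*: for $i=1,2$, $G_i$ is complete bipartite with sides of size $4D$ on its own set $Z_i$. The graph $G_3=G_4$ completely joins $\theta D$ vertices of $Z_1$ to $\theta D$ vertices of $Z_2$, where $\theta<1$ is rational.

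The *data* $n_i$, $Dm_{ij}$ and $D^2S^i_{jk}$ are rational, independent of $D$, and additive over cells. For $\mathsf P_i$ they are $1$, $\zeta_j$ and $\zeta_j\zeta_k$. The cell $\mathsf C$ has the data of $\mathsf P_1$, and $\mathsf R_i$ has the average data of $\mathsf P_i(\zeta^\pm)$. The starter gives equal data to both leaders.

In $\mathsf N_i$, the positive eigenvalues of $G_i$ are $3D$ and $D$. The first has a constant eigenvector. The second has an eigenvector $\psi$ with opposite constant values on the two triangles. Let $\Pi_j$ project onto the indicator of the three classes used by $G_j$. Then
$$D(DI-A_j)^{-1}\psi=\psi+9\Pi_j\psi,\qquad \|\Pi_j\psi\|^2=\tfrac1{18},\qquad \langle\Pi_3\psi,\Pi_4\psi\rangle=-\tfrac1{27}.$$
So $\psi$ contributes $1+1-3=-1$ to $D^2S^i_{34}$. The eigenvalue $3D$ contributes a number in $(0,\frac14)$. Hence $D^2S^i_{34}=-\nu$ for a rational $\nu\in(\frac34,1)$. The data of $\mathsf N_i$ are symmetric in the two followers.

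**Step 2: A background.** Call a collection of cells *balanced* if
$$n_1=n_2,\qquad m_{1j}=m_{2j}\ \ (j=3,4),\qquad S^1_{34}=S^2_{34}=0 .$$
The four cells $\mathsf P_1(1,2)$, $\mathsf P_1(3,2)$, $\mathsf P_2(2,1)$, $\mathsf P_2(2,3)$ have $D^2S^i_{34}=8$ for both $i$. Combine copies of them with pairs $\mathsf N_1,\mathsf N_2$ in the ratio $\nu:8$. The resulting *background* is balanced, all its $m_{ij}$ are equal, and
$$S^1_{33}=S^2_{44}>S^2_{33}=S^1_{44}.$$
Put $r=(S^2_{33}/S^1_{33})^{1/2}<1$. For these data, when $\rho_j=c_j$, we have up to a constant factor
$$(B_{13},B_{23},B_{14},B_{24})=(ru_3,\ v_3,\ u_4,\ rv_4).\tag{4}$$

**Step 3: A planar field.** For a quartic form $E$ in these four entries, define
$$\Delta_jE=\frac1{2B_{1j}}\frac{\partial E}{\partial B_{1j}}-\frac1{2B_{2j}}\frac{\partial E}{\partial B_{2j}},\qquad Y_j[E](\phi)=-u_jv_j\,\Delta_jE,$$
where $Y$ is evaluated at (4). Take
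$$E_0=\frac{2}{1-r^2}\Big[(B_{13}^2+B_{14}^2)^2+(B_{23}^2-B_{24}^2)^2\Big]+\sum_{j}\big(\gamma_jB_{1j}^4+\gamma_j'B_{2j}^4+\gamma_j''B_{1j}^2B_{2j}^2\big).$$
Write $s_j=\cos2\phi_j$. The first term contributes $2s_4$ plus an affine function of $s_3$ to $\Delta_3E_0$. It contributes $-2s_3$ plus an affine function of $s_4$ to $\Delta_4E_0$.

The three monomials in the sum contribute $2B_{1j}^2$, $-2B_{2j}^2$ and $B_{2j}^2-B_{1j}^2$ to $\Delta_jE_0$. Their nonnegative combinations give every linear form in $B_{1j}^2,B_{2j}^2$, hence every affine function of $s_j$. We can therefore choose $\gamma_j,\gamma_j',\gamma_j''\ge0$ so that
$$Y[E_0]=\big(-u_3v_3(s_3+2s_4),\ -u_4v_4(s_4-2s_3)\big).$$
This field has exactly five zeros in $[0,\pi/2]^2$. The center has Jacobian $\begin{pmatrix}1&2\\-2&1\end{pmatrix}$. Each corner has a diagonal Jacobian with entries $1$ and $-3$.

Now let $E=E_0+\epsilon(B_{13}B_{23}+B_{14}B_{24})^2$ with $\epsilon>0$ small. The cross term of the new square adds
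$$\epsilon\big(u_4v_4(r^2u_3^2-v_3^2),\ u_3v_3(u_4^2-r^2v_4^2)\big)$$
to the field, and its other terms add multiples of $u_jv_j$ to $Y_j$. So $Y[E]$ points strictly inward on the open edges. The five zeros were nondegenerate, so the only zeros now are the corners and a source near the center.

In inward coordinates at a corner, the Jacobian has positive off-diagonal entries and one positive diagonal entry. By the Perron–Frobenius theorem, it has a positive eigenvalue with a positive left eigenvector. Cut off each corner along a nearby line orthogonal to that vector. The field crosses this line strictly inward. Then move the four edges slightly inward and remove a small open disc about the source.

We obtain a compact set $\Omega\subset(0,\pi/2)^2$ without zeros of $Y[E]$, defined by nine inequalities to which Lemma 2 applies. We may assume that its interior contains $\phi^*=(\arctan r,\arctan(1/r))$, since this point is not the center.

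**Step 4: Quartic terms of the cells.** For $T_{12}=T_{34}=0$, let $F(T)$ be the sum of the $K$ leading eigenvalues of $A+T\otimes I$. It is even in $T$, as we see by negating both follower blocks. Also $\partial F/\partial T_{ij}=2\Gamma_{ij}$, because $dF=\mathrm{Tr}(\Pi\,dH)$. Let $F_4$ be its quartic Taylor term. It is additive over cells.

A cell other than $\mathsf C$ or $\mathsf R_i$ has at most two selected eigenvalues, separated from its other eigenvalues by a gap of order $D$. Dividing its matrix by $D$ and applying Cauchy's estimates shows that it contributes $O(D^{-3})$ to the coefficients of $F_4$.

A cell $\mathsf C$ or $\mathsf R_i$ has one selected eigenvector $\xi=e_i\otimes\psi$, with eigenvalue $D$. Let $R$ be the reduced resolvent of the cell at $D$, and let $\hat T=T\otimes I$. Since $\xi^{\mathrm T}\hat T\xi=0$, the fourth-order Rayleigh–Schrödinger term is
$$\langle \hat TR\hat T\xi,\ R\hat TR\hat T\xi\rangle-\langle \hat T\xi,R\hat T\xi\rangle\,\|R\hat T\xi\|^2 .$$
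The vector $R\hat T\xi$ lies in the follower blocks and has norm $O(1/D)$. The cell has one eigenvector $\xi'$ with eigenvalue $D-2$, and $R=\frac12\xi'\xi'^{\mathrm T}+O(1/D)$. In $\mathsf C$, $\xi'$ is constant in block 2. In $\mathsf R_i$, it lies in block $i$ and takes opposite values on the two cliques. Up to $O(D^{-3})$, the contributions to $F_4(B)$ are therefore, respectively,
$$\frac1{2D^2}\Big(\sum_j\zeta_jB_{1j}B_{2j}\Big)^2,\qquad \frac1{8D^2}\Big(\sum_j(\zeta_j^+-\zeta_j^-)B_{ij}^2\Big)^2.\tag{5}$$

**Step 5: Assembly.** Every square occurring in $E$ is a positive multiple of a form (5), or a limit of such multiples. Choose cells $\mathsf C$ and $\mathsf R_i$, each an even number of times, so that a positive multiple of the sum of their forms is close to $E$.

For each $\mathsf C(\zeta)$ add $\mathsf P_2(\zeta)$. For each two copies of $\mathsf R_i(\zeta^+,\zeta^-)$ add $\mathsf P_{3-i}(\zeta^+)$ and $\mathsf P_{3-i}(\zeta^-)$. The leaders now have identical data. Choose rationals $0.9<\theta'<\theta<1$ with $\theta'>1-1/\zeta$ for all weights used, and add one starter.

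Add pairs $\mathsf N_1,\mathsf N_2$ until the common value of $D^2S^i_{34}$ first reaches a value $-s\le-1$. Then $s<2$. Adding $\mathsf P_1(1,s)$ and $\mathsf P_2(1,s)$ makes the collection balanced.

Next add many copies of the background. Balance is preserved. The ratios among the $m_{ij}$, and among the $S^i_{jj}$, become as close as we wish to those of the background. This fixes $K=n_1+n_2$. Finally, give each of the four graphs $K$ private cells on which it is complete bipartite with sides of size $\theta'D$. These cells have no selected eigenvalues.

For large $D$, all unselected eigenvalues are at most $D-2$, so (A1) holds. The top eigenvalue of each graph is simple and belongs to the starter. The next $K-1$ eigenvectors of a follower lie in its private cells. The $K$ leading eigenvectors of a leader have positive eigenvalues, so they vanish on those cells.

Hence $B^0_{13}=B^0_{23}=B^0_{14}=B^0_{24}>0$ for every initialization. This gives (A2) and places $\phi^0$ close to $\phi^*$. The hypotheses of Lemma 3 also hold.

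**Step 6: The iteration.** For $t\ge2$ we have $B_{12}=O(\alpha^2)$. By (3) and balance, $B_{34}=O(\alpha)$.

The monomials of $\Gamma_{ij}$ containing $T_{12}$ have degree at least two. Since $S^i_{34}=0$, the other monomials containing $T_{34}$ have degree at least three, by Lemma 1. Both kinds contribute $O(\alpha^4)$, so
$$\Gamma_{ij}=\alpha m_{ij}B_{ij}+\frac{\alpha^3}{2}\frac{\partial F_4}{\partial B_{ij}}+O(\alpha^4).$$
This is positive for $\phi\in\Omega$ and small $\alpha$. The new ratio $B_{2j}/B_{1j}$ is $(\Gamma_{2j}/\Gamma_{1j})\sqrt{\Gamma_{11}/\Gamma_{22}}$. Taking logarithms and using $d\log\tan\phi=d\phi/(uv)$ gives
$$\phi_j^{t+1}-\phi_j^t=-\alpha^2u_jv_j\Big[\frac{\Delta_jF_4}{m_{1j}}+\frac1{2n_1}\sum_k\big(S^1_{kk}B_{1k}^2-S^2_{kk}B_{2k}^2\big)\Big]+O(\alpha^3).$$
By (3), we may evaluate the bracket at $(B_{1j},B_{2j})=c_j(u_j/p_j,v_j/q_j)$, which does not depend on $D$. The forms (5) contribute $D^{-1}$ times a function independent of $D$. The rest of the bracket is $O(D^{-2})$, uniformly on $\Omega$.

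Take $\eta$ from Lemma 2 for $\Omega$ and $Y[E]$. Choose, in this order, the approximation of $E$, the number of background copies, and $D$. Then there is $\tau>0$ such that, for all small $\alpha$ and $t\ge2$, each move from $\Omega$ is an $\eta$-step of size $\tau\alpha^2$ for $Y[E]$. Since $\phi^2=\phi^0+O(\alpha)\in\Omega$, the sequence stays in $\Omega$ and does not converge. Lemma 3 finishes the proof. □

### A.5 Proof of Theorem 3

For positive numbers $a_j,b_j$ and symmetric nonnegative matrices $P,Q$, define
$$V_j(\phi)=\sum_{k\ne j}(P_{jk}u_ju_k+Q_{jk}v_jv_k)(b_jQ_{jk}u_jv_k-a_jP_{jk}v_ju_k).\tag{6}$$

**Lemma 4** *Given a field (6), angles $\phi_j^*\in[0,\pi/2]$ and $\eta>0$, there are $\tau>0$ and an admissible instance with $K=2$ and two tied leaders such that the following hold.*

- *The hypotheses of Lemma 3 hold, and $p_j=q_j$ whenever $a_j=b_j$.*
- *Every initialization has $\|\phi^0-\phi^*\|<\eta$.*
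- *For all small $\alpha$ and $t\ge1$, the move $\phi^t\mapsto\phi^{t+1}$ is an $\eta$-step of size $\tau\alpha$ for $V$.*

*Proof* Fix $\kappa>0$ with $\kappa\sum_k\sqrt{a_k/a_j}\,P_{jk}\le1$ and $\kappa\sum_k\sqrt{b_k/b_j}\,Q_{jk}\le1$ for all $j$. For a large integer $n$, put
$$N^1_{jj}=\lceil na_j\rceil,\qquad N^1_{jk}=\lfloor n\kappa\sqrt{a_ja_k}\,P_{jk}\rfloor\quad(j\ne k).$$
Define $N^2$ from $b,Q$ in the same way. Let $h\ge n$ be an integer at least as large as both traces.

Each $N^i$ is diagonally dominant. Hence there are sets $I^i_j\subset\{1,\dots,h\}$ with $|I^i_j\cap I^i_k|=N^i_{jk}$ for all $j,k$. To obtain them, give each pair its own common elements, and then fill each set with private elements.

Put $D=2h^4$. For $i=1,2$, take a set $\mathcal V_i$ of $h^2D$ vertices. Divide it into $2h^2$ equal groups in a cycle, and let $G_i$ join consecutive groups completely. This graph is $D$-regular, and its second eigenvalue is $D\cos(\pi/h^2)\le D-4$. The other leader has no edges on $\mathcal V_i$.

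Also divide $\mathcal V_i$ into $h^2$ blocks of size $D$. Follower $j$ has weight $h$ on the blocks indexed by $I^i_j$. It has weight $2$ on $(h-1)(h-N^i_{jj})$ of the last $h^2-h$ blocks, and weight $1$ elsewhere. Its weights sum to $2h^2-h$.

Add disjoint sets $Z_0,Z_1,Z_2$ of sizes $D,D-1,D-1$. Leader $i$ has a clique on $Z_i$. Follower $j$ has a clique on $Z_0$. It has a second clique, of size $D-1$, with $z_j$ vertices in $Z_1$ and the rest in $Z_2$, where $1\le z_j\le D-2$.

The two largest eigenvalues are $D,D-2$ for a leader and $D-1,D-2$ for a follower, and all are simple. Thus (A1) and the hypotheses of Lemma 3 hold. Averaging the weights and their products gives
$$c_{1j}=c_{2j}=c:=\frac{2-1/h}{D},\qquad N^i_{jk}\le D^2S^i_{jk}\le N^i_{jk}+5 .$$
Indeed, outside $I^i_j\cap I^i_k$ the product of the weights is at most $h$ on the first $h$ blocks and at most $4$ on the others. Also $a_j=b_j$ implies $p_j=q_j$. As $n\to\infty$,
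$$D^2p_j^2/n\to a_j,\quad D^2q_j^2/n\to b_j,\quad \tilde P_{jk}\to\kappa P_{jk},\quad \tilde Q_{jk}\to\kappa Q_{jk}\quad(j\ne k).\tag{7}$$
For every choice of signs,
$$(B^0_{1j},B^0_{2j})=\frac{(z_j,\ D-1-z_j)}{2(D-1)} .$$
So (A2) holds, and for large $n$ we can choose the $z_j$ with $\|\phi^0-\phi^*\|<\eta$.

For small $\alpha$, the leading eigenspace of $H$ is spanned by the Perron vectors of its parts over $\mathcal V_1$ and $\mathcal V_2$. Thus $\Gamma$ is entrywise nonnegative and the absolute value in (1) has no effect. By Lemma 1, for $t\ge1$ the vector $(p_jB^{t+1}_{1j},q_jB^{t+1}_{2j})$ is a positive multiple of
$$c\rho_j(u_j,v_j)+\alpha\sum_{k\ne j}B_{jk}\rho_k\big(p_j^2\tilde P_{jk}u_k,\ q_j^2\tilde Q_{jk}v_k\big)+O(\alpha^2).$$
Taking its angle and using (3), we obtain
$$\phi^{t+1}=\phi^t+\frac\alpha c\tilde V(\phi^t)+O(\alpha^2),$$
where $\tilde V$ is (6) with parameters $p_j^2,q_j^2,\tilde P,\tilde Q$. The field (6) is homogeneous of degree one in $(a,b)$ and of degree two in $(P,Q)$. With $\tau=n\kappa^2/(cD^2)$, (7) therefore gives $\tilde V/(c\tau)\to V$ uniformly. Fix a large $n$ and then take $\alpha$ small. □

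It remains to imitate $f$ by a field (6). Put $g(y)=1/(1+y^2)$ and $\mu(y)=y/(1+y^2)$, and apply $\mu$ to vectors entrywise.

**Lemma 5** *The functions $g(W\cdot\mu(x))$, $W\in[0,\infty)^d$, span a dense subspace of $C(\mathcal D)$.*

*Proof* For small $s>0$ we have $g(sW\cdot\mu)=\sum_n(-s^2)^n(W\cdot\mu)^{2n}$. Subtract the lower terms, divide by $s^{2n}$, and let $s\to0$. By induction, the closed span contains every $(W\cdot\mu)^{2n}$. As $W$ varies over a set with interior, these powers span all forms of degree $2n$ in $\mu$. So the closed span contains the algebra of even polynomials in $\mu(x)$. This algebra separates points, since $\mu^2$ is injective on $(0,1)$. The Stone–Weierstrass theorem applies. □

Apply Lemma 5 to each $f_k(x)/x_k$. We obtain vectors $W_j\ge0$ and real numbers $C_{kj}$ such that the field with components $x_k\sum_jC_{kj}g(W_j\cdot\mu(x))$ is within $\eta/4$ of $f$. We may assume that each $j$ has exactly one nonzero $C_{kj}$. Let $J_+$ and $J_-$ collect the indices according to its sign.

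Use three kinds of followers:

- *States* $k=1,\dots,d$, which will be $G_3,\dots,G_{d+2}$, with coordinates $x_k=\tan\phi_k$.
- *Hidden* followers $j$, with $y_j=\tan\phi_j$ on $J_-$ and $y_j=\cot\phi_j$ on $J_+$.
- Two *anchors* $\pm$, with $z_-=\tan\phi_-$ and $z_+=\cot\phi_+$. An anchor is omitted if its set $J_\pm$ is empty.

Let $\Lambda$ be large and $\epsilon$ small. States have $a=b=1$, and anchors have $a=b=\epsilon$. For $j\in J_-$ and each state $k$, put
$$a_j=\epsilon,\quad b_j=\epsilon^{-3},\quad P_{jk}=\sqrt{|C_{kj}|}+\epsilon,\quad Q_{jk}=\frac{\epsilon^3\Lambda W_{jk}}{P_{jk}},\quad P_{j-}=\sqrt{\Lambda/\epsilon}.$$
For $j\in J_+$, exchange $a$ with $b$ and $P$ with $Q$, and use the anchor $+$. All other pairs have $P=Q=0$.

In the coordinate $y=\tan\phi_j$, the equation $\dot\phi=V(\phi)$ for any follower $j$ reads
$$\dot y=\sum_{k\ne j}\Big[(b_j-a_jy^2)P_{jk}Q_{jk}u_kv_k+y\big(b_jQ_{jk}^2v_k^2-a_jP_{jk}^2u_k^2\big)\Big].$$
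For $\cot\phi_j$, exchange $(a,P,u)$ with $(b,Q,v)$. For $j\in J_-$ and a state $k$, we have
$$u_kv_k=\mu(x_k),\quad u_j^2=g(y_j),\quad b_jP_{jk}Q_{jk}=\Lambda W_{jk},\quad b_jQ_{jk}^2\le\epsilon\Lambda^2W_{jk}^2 .$$
The case $j\in J_+$ is symmetric. As $\epsilon\to0$, the system therefore converges uniformly on compact sets to
$$\begin{aligned}
\dot x_k&=x_k\sum_jC_{kj}\,g(y_j),\\
\dot y_j&=\Lambda\big(W_j\cdot\mu(x)-y_j\,g(z_\pm)\big)\qquad(j\in J_\pm),\\
\dot z_\pm&=-\Lambda z_\pm\sum_{j\in J_\pm}g(y_j).
\end{aligned}\tag{8}$$

Put $e_j=y_j-W_j\cdot\mu(x)$ and
$$\Omega=\{x\in\mathcal D,\ |e_j|\le\delta,\ |z_\pm|\le\delta\}.$$
Choose $\delta$ so small that $\|\dot x-f(x)\|\le\eta/2$ and $|y_j|(1-g(z_\pm))\le\delta/2$ on $\Omega$. The second requirement can be met because $1-g(z)\le z^2$. By (8),
$$\dot e_j=\Lambda\big(-e_j+y_j(1-g(z_\pm))\big)-\sum_kW_{jk}\mu'(x_k)\dot x_k .$$
The last sum is bounded on $\Omega$ independently of $\Lambda$. Fix $\Lambda$ so large that the field points strictly inward on the faces $|e_j|=\delta$. It also points strictly inward on the faces $|z_\pm|=\delta$.

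Choose $\eta'\le\eta/2$ small enough for Lemma 2 to apply to all these faces. Take $\epsilon$ small, and apply Lemma 4 with a small tolerance and with the starting point $x=x^*$, $e=0$, $z=0$. The change of coordinates is smooth near $\Omega$. Hence, for small $\alpha$ and $t\ge1$, every move from $\Omega$ is an $\eta'$-step of size $\tau\alpha$ for (8).

Since $\phi^1=\phi^0+O(\alpha)$, the first iterate lies in $\Omega$ and satisfies $\|x^1-x^*\|\le\eta$. By Lemma 2, the iterates remain in $\Omega$ as long as $x^t\in\mathcal D$. Their $x$-components then make $\eta$-steps for $f$. Finally, $p_k=q_k$ for states, so $\tan\phi_k$ is exactly the ratio of associations in the theorem. Lemma 3 extends the conclusion to all $\alpha\in(0,\bar\alpha]$, with $\tau$ replaced by $\tau/L$. □
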